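# A Universal Reduction from Instrumental Variables to Randomization in Confounded Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much offline reinforcement learning (RL) loses when actions are confounded and an instrumental variable (IV) replaces randomization. Earlier work treats one algorithm at a time. We give one answer for all algorithms that learn from independent transitions. In the model of Fu et al. (2022), with a uniform $K$-valued IV of compliance $\Delta$, a sample of $m$ confounded transitions is worth $(K-1)\Delta^2m/(K-\Delta)$ randomized ones. Every bounded estimator can be converted with no increase in mean squared error. Every algorithm that selects from a policy class $\Pi$ can be converted with its failure probability multiplied by at most $|\Pi|$. The exchange rate is exactly optimal, and a power of $|\Pi|$ is unavoidable. The reduction extends to estimated nuisance functions, mixing trajectories, and instruments that are relevant only along the optimal policy. A reverse reduction transfers lower bounds. The results are statistical: the conversion takes exponential time in general.

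## 1 Introduction

Offline RL has an extensive statistical theory for unconfounded data, with guarantees under many forms of coverage and function approximation (Xie and Jiang, 2021; Xie et al., 2021; Uehara and Sun, 2022; Zhan et al., 2022). In medical records and similar logs, however, actions depend on unrecorded variables. Fu et al. (2022) showed that an IV restores identification through an importance weight that can be negative. They inserted this weight into three pessimistic methods and analyzed each one. Behind their work lies a general question: which guarantees available under randomization survive with an IV, and at what cost in data?

There are two obstacles to a general answer. (i) A signed weight corrects sums over transitions, whereas an algorithm is a nonlinear function of the entire dataset. Multiplying all the weights gives exponentially large variance, and rejection sampling requires nonnegative weights. (ii) Even if we can estimate how often an algorithm would select each policy, the estimates may be negative. The learner must still return an actual policy, and may be unable to check which policies are good.

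For obstacle (i), we write down the formula for the average output of the algorithm under rejection sampling, and evaluate it at negative acceptance probabilities. For a uniform binary IV, a transition is kept with "probability" $\Delta/(2-\Delta)$ if the action agrees with the IV, and $-\Delta/(2-\Delta)$ otherwise. The resulting coefficients have exponentially large absolute sum. Nevertheless, we prove that the operation never increases a second moment.

For obstacle (ii), we select each policy with probability proportional to the square of its signed estimate. This turns the second-moment inequality into a bound on the probability of every output. A guarantee at confidence parameter $\delta$ then carries over with $\delta$ replaced by $\delta/|\Pi|$. This costs only a constant when the original bound already involves $\log(|\Pi|/\delta)$, as is usual under general function approximation. Table 1 summarizes the results.

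| Knowledge of the IV law $\Theta$ and compliance $\Delta$ | Randomized design matched | Factor in failure probability |
|---|---|---|
| Both known | $\Delta^2/v$ (optimal) | $\lvert\Pi\rvert$ |
| $\Theta\in\mathcal F_1$; $\Delta\ge\Delta_0$, otherwise arbitrary | $\theta\Delta_0\Delta/2$ | $\lvert\Pi\rvert\lvert\mathcal F_1\rvert$ |
| $\Theta\in\mathcal F_1$; $\Delta\in\mathcal F_0$, may vanish | at least $\theta\Delta^2/800$, on half the sample | $\lvert\Pi\rvert\lvert\mathcal F_0\rvert\lvert\mathcal F_1\rvert$ |

*Table 1. A design gives the rate at which each action is sampled at each logged state (§2). The function $v$ is defined in (3.1), and $\theta$ is a lower bound on the IV probabilities.*

**Contribution.** First, we prove a reduction that uses no structure of the algorithm or of the model class (Theorems 5.1 and 5.3). Second, we derive IV guarantees that need no density-ratio model, under either Bellman completeness or realizability alone (§5.4). Third, we show that the exchange rate is exact, that the reduction can be reversed, and that the dependence on $\Pi$ cannot be removed (§6).

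**Related Work.** The closest work is Fu et al. (2022), whose model and one-step weight we use. That weight extends those of Wang and Tchetgen Tchetgen (2018) and Cui and Tchetgen Tchetgen (2021). Signed IV weights appear earlier in Abadie (2003), and signed loss corrections for label noise in Natarajan et al. (2013). Other IV methods for RL include L. Liao et al. (2021), Yu et al. (2022), Xu et al. (2023), and J. Liao et al. (2026). Lin and Syrgkanis (2026) and Lee et al. (2026) study policy improvement and predictive inference with IVs. These works develop particular procedures, under various identifying assumptions. We know of no earlier reduction for arbitrary algorithms.

For nonnegative weights, Zadrozny et al. (2003) obtain a black-box reduction by rejection sampling. Lou et al. (2024) approximate signed kernels by Markov kernels to simulate one model from another. Theorem 6.3 rules out such a simulation here. Extrapolating a subsampling formula goes back to Good and Toulmin (1956). Tensorization of $L^2$ contractions is classical; see Surgailis (1984) for Poisson processes. Our comparison is an operator form of the less noisy order of Körner and Marton (1977), which Makur and Polyanskiy (2018) characterize by $\chi^2$-divergence. Our treatment of an unknown IV law uses the maximized-likelihood sum of Shtarkov (1987).

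**Roadmap.** Section 2 sets up the problem. Section 3 proves the second-moment inequality, and Section 4 defines the conversions. Section 5 gives their guarantees, and Section 6 shows optimality. The longer proofs are in the appendix.

## 2 Confounded Markov Decision Processes

**Confounded MDPs.** At time $t$ there is an observed state $S_t\in\mathcal S$, an unobserved confounder $U_t$, an IV $Z_t\in[K]$, and an action $A_t\in[K]$, where $K\ge2$. The outcome is $Y_t=(R_t,S_{t+1})$, with $|R_t|\le1$. All spaces are standard Borel. From the simplex encoding of Fu et al. (2022), we need only the notation
$$z^\top a=\mathbb 1\{z=a\}-\mathbb 1\{z\ne a\}/(K-1).$$
We write $P(\cdot\mid s,a)$ for the law of $Y_t$ given $S_t=s$ when action $a$ is imposed.

**Value Function and Performance Metric.** A policy $\pi(a\mid s)$ has value $J(\pi)=(1-\gamma)\mathbb E_\pi[\sum_{t\ge 0}\gamma^tR_t]$, where $S_0\sim\nu$ and $\gamma\in[0,1)$. Its normalized discounted state occupancy is $d^\pi$. We let $\pi^*$ maximize $J$ over $\Pi$ and put $\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi)$. The optimal value over all policies is $J^{\rm opt}$.

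**Two Experiments.** The offline data consist of $N$ independent trajectories of $T$ transitions $O_t=(S_t,Z_t,A_t,Y_t)$. Let $d^b$ be the average law of $S_0,\dots,S_{T-1}$. We compare two experiments with independent observations, and return to trajectories in §5.3.

- In $\mathsf{IV}(m)$, we observe $m$ independent confounded transitions $O=(S,Z,A,Y)$ with $S\sim d^b$. We write $X=(S,A,Y)\in\mathcal X$.
- A *design* is a function $\tau(s,a)\ge0$ with $\sum_a\tau(s,a)\le1$. In $\mathsf{Rand}(m,\tau)$, the following is repeated independently $m$ times. Draw $S\sim d^b$. With probability $\tau(S,a)$, impose action $a$ and record $(S,a,Y)$. With the remaining probability, record only a blank $\bot$.

Put $|\tau|=\mathbb E\sum_a\tau(S,a)$. The second experiment yields $n\sim\mathrm{Bin}(m,|\tau|)$ independent unconfounded transitions with state-action law $d^b\tau/|\tau|$. Given $n$, this is the standard data model of offline RL.

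**Notation.** We use $\mathbb P,\mathbb E$ for IV data and $\mathbb P_\tau,\mathbb E_\tau$ for randomized data. We set $0/0=0$ and write
$$\langle\alpha,g\rangle=\int\sum_a\alpha(s,a)\int g(s,a,y)\,P(dy\mid s,a)\,d^b(ds).$$

## 3 Assumptions and Identification Results

The following assumption holds throughout.

**Assumption 3.1.** Conditionally on all earlier states, confounders, IVs, and actions:

(a) Given $S_t$, the variables $U_t\sim q(\cdot\mid S_t)$ and $Z_t\sim\Theta(S_t,\cdot)$ are independent, and $\Theta>0$.

(b) The action is drawn from $b(\cdot\mid S_t,U_t,Z_t)$, and then $Y_t$ is drawn from $P(\cdot\mid S_t,U_t,A_t)$.

(c) The compliance $\Delta(s,a)=\sum_z z^\top a\;b(a\mid s,u,z)$ does not depend on $u$.

These are the Markov, IV, and memoryless conditions of Fu et al. (2022), except that $\Delta$ may vanish. They give $P(\cdot\mid s,a)=\int P(\cdot\mid s,u,a)\,q(du\mid s)$, and $J(\pi)$ is the value of $\pi$ in the ordinary MDP with this kernel.

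Let $\mathcal B(s)$ be the polytope of stochastic matrices $\beta(a\mid z)$ with $\sum_z z^\top a\,\beta(a\mid z)=\Delta(s,a)$ for all $a$. Define
$$v(s,a)=\max_{\beta\in\mathcal B(s)}\sum_z\frac{(z^\top a)^2\beta(a\mid z)}{\Theta(s,z)},\qquad \tau^*=\frac{\Delta^2}{v}.\tag{3.1}$$
By Cauchy–Schwarz, $\tau^*(s,a)\le\sum_z\Theta(s,z)\beta(a\mid z)$ for any $\beta\in\mathcal B(s)$. Hence $\tau^*$ is a design. If $\Theta\ge\theta$, then $v\le2/\theta$.

For uniform $\Theta$ and constant $\Delta\in(0,1]$, the sum in (3.1) equals $K\{\beta(a\mid a)+(\beta(a\mid a)-\Delta)/(K-1)\}$. The value $\beta(a\mid a)=1$ is attained by following the IV with probability $\Delta$ and otherwise playing $a$. Thus
$$|\tau^*|=\frac{(K-1)\Delta^2}{K-\Delta}\in[\Delta^2/2,\ \Delta^2].\tag{3.2}$$

### 3.1 Identification for One Transition

For a function $\lambda(s,a)$, define the signed acceptance probability
$$p=\lambda(S,A)\,Z^\top A\,/\,\Theta(S,Z).\tag{3.3}$$

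**Lemma 3.2.** If $\lambda^2v$ is bounded, then for every bounded $g$,
$$\mathbb E[p\,g(X)]=\langle\lambda\Delta,g\rangle,\qquad \mathbb E[p^2g(X)^2]\le\langle\lambda^2v,g^2\rangle.$$

*Proof.* For $k\in\{1,2\}$, Assumption 3.1(a,b) gives
$$\mathbb E[p^kg^k\mid S=s,U=u]=\sum_a\lambda(s,a)^k\bigg[\sum_z\frac{(z^\top a)^k\,b(a\mid s,u,z)}{\Theta(s,z)^{k-1}}\bigg]\int g(s,a,y)^kP(dy\mid s,u,a).$$
The bracket equals $\Delta(s,a)$ for $k=1$ and is at most $v(s,a)$ for $k=2$. Integrate over $u$ and $s$. ∎

The equality is the one-step identification of Fu et al. (2022). The inequality is a weighted form of the natural bounds of Manski (1990). What matters below is that its right-hand side is a second moment under the *interventional* kernel.

### 3.2 Identification for a Whole Dataset

Let $p_i$ be the weight (3.3) of the $i$th transition. For $I\subseteq[m]$, let $X^I$ be the list whose $i$th entry is $X_i$ if $i\in I$ and $\bot$ otherwise. The *signed thinning* of a function $f$ on $(\mathcal X\cup\{\bot\})^m$ is
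$$\hat f=\sum_{I\subseteq[m]}f(X^I)\prod_{i\in I}p_i\prod_{i\notin I}(1-p_i).\tag{3.4}$$
If $f$ sums a function $g$ over the recorded transitions, then $\hat f=\sum_ip_ig(X_i)$. So the usual IV-weighted estimating equations are the additive case of (3.4).

We use a standard fact. A signed kernel $L$ assigns a finite signed measure $L(o,\cdot)$ to each point $o$, and $Lf(o)$ is the integral of $f$ against that measure.

**Lemma 3.3.** If $\|Lf\|^2_{L^2(Q)}\le\rho\|f\|^2_{L^2(Q')}$ for all bounded $f$, then $\|L^{\otimes m}f\|^2_{L^2(Q^m)}\le\rho^m\|f\|^2_{L^2(Q'^m)}$ for all bounded $f$.

*Proof.* Apply $L$ to one coordinate at a time. At each step, fix the other coordinates, use the hypothesis, and integrate over those coordinates. ∎

**Lemma 3.4 (Second-Moment Inequality).** Let $\tau\le\tau^*$ be a design and take $\lambda=\tau/\Delta$. Then $\hat1=1$, and every bounded $f$ satisfies
$$\mathbb E\hat f=\mathbb E_\tau f,\qquad \mathbb E\hat f^{\,2}\le\mathbb E_\tau f^2.$$

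*Proof.* Start with $m=1$. Put $f_0=f(\bot)$ and $g=f-f_0$, so that $\hat f=f_0+p\,g(X)$. By Lemma 3.2,
$$\begin{aligned}\mathbb E\hat f^{\,2}&\le f_0^2+2f_0\langle\lambda\Delta,g\rangle+\langle\lambda^2v,g^2\rangle,\\ \mathbb E_\tau f^2&=f_0^2+2f_0\langle\tau,g\rangle+\langle\tau,g^2\rangle.\end{aligned}\tag{3.5}$$
Here $\lambda\Delta=\tau$ and $\lambda^2v=\tau^2/\tau^*\le\tau$, which proves the inequality.

For general $m$, the map (3.4) is the $m$th tensor power of the kernel $(1-p)\delta_\bot+p\,\delta_X$. This kernel has total mass one, so $\hat1=1$, and Lemma 3.3 gives the inequality. Applying the inequality to $f+t$ and letting $t\to\pm\infty$ gives the equality of means. ∎

## 4 Instrumental-Variable-Assisted Conversion of Algorithms

Let $\mathsf A$ be any measurable, possibly randomized, algorithm for $\mathsf{Rand}(m,\tau)$.

### 4.1 Conversion with Known Nuisance Functions

Take $\lambda=\tau/\Delta$. None of the following rules requires knowledge of $d^b$.

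**Estimation.** Suppose $\mathsf A$ takes values in a bounded subset of a separable Hilbert space. Let $f(x)$ be its mean output on dataset $x$. Return $\hat f$.

**Policy Selection.** Suppose $\mathsf A$ takes values in a finite class $\Pi$. Let $f_\pi(x)$ be the probability that it returns $\pi$ on dataset $x$. Return
$$\hat\pi=\pi\quad\text{with probability}\quad \hat f_\pi^{\,2}\Big/\sum_{\pi'\in\Pi}\hat f_{\pi'}^{\,2}.\tag{4.1}$$

**Statewise Selection.** Suppose $\mathsf A$ returns a policy $\pi_{\mathsf A}$ from an arbitrary class. Let $f_{s,a}(x)$ be the mean of $\pi_{\mathsf A}(a\mid s)$ on dataset $x$. Return
$$\tilde\pi(a\mid s)=\hat f_{s,a}^{\,2}\Big/\sum_{a'}\hat f_{s,a'}^{\,2}.\tag{4.2}$$

### 4.2 Conversion with Estimated Nuisance Functions

Let $\mathcal F_1$ be a class of IV laws bounded below by $\theta$. Let $\hat\Theta$ maximize $\prod_i\Theta'(S_i,Z_i)$ over $\Theta'\in\mathcal F_1$, using all the data. Substitute $\hat\Theta$ for $\Theta$ in (3.3), and choose $\lambda$ in one of two ways.

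**Method I.** Given a lower bound $\Delta_0>0$ on the compliance, apply (4.1) to $m$ transitions with the constant $\lambda=\theta\Delta_0/2$. The compliance is never estimated.

**Method II.** Given a class $\mathcal F_0$ of compliance functions and $2m$ transitions, use the first $m$ to compute
$$\hat\Delta\in\operatorname*{argmin}_{\Delta'\in\mathcal F_0}\sum_{i=1}^m\bigg\{\sum_a\Delta'(S_i,a)^2-\frac{2\Delta'(S_i,A_i)Z_i^\top A_i}{\hat\Theta(S_i,Z_i)}\bigg\}.\tag{4.3}$$
Apply (4.1) to the other $m$ with $\lambda=\theta\hat\Delta/400$.

## 5 Theoretical Results

### 5.1 Theoretical Results for Known Nuisance Functions

**Theorem 5.1 (Universal Reduction).** Let $\tau\le\tau^*$ be a design. The following hold for every $m$, every algorithm $\mathsf A$, and every model satisfying Assumption 3.1 with the given $(\Theta,\Delta)$.

(a) For every target $\psi$ in the Hilbert space, $\mathbb E\|\hat f-\psi\|^2\le\mathbb E_\tau\|\mathsf A-\psi\|^2$.

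(b) For every $\pi\in\Pi$,
$$\mathbb P(\hat\pi=\pi)\le|\Pi|\;\mathbb P_\tau(\mathsf A=\pi).$$
Also, $\mathbb P(\hat\pi\notin\Gamma)\le8|\Gamma|\,\mathbb P_\tau(\mathsf A\notin\Gamma)$ for every nonempty $\Gamma\subseteq\Pi$.

(c) For every $(s,a)$, $\mathbb E\,\tilde\pi(a\mid s)\le K\,\mathbb E_\tau\,\pi_{\mathsf A}(a\mid s)$. If some measure $\omega$ satisfies $\omega\le d^\pi\le C\omega$ for all policies, then
$$\mathbb E[J^{\rm opt}-J(\tilde\pi)]\le KC\,\mathbb E_\tau[J^{\rm opt}-J(\pi_{\mathsf A})].$$

*Proof.* (a) Apply Lemma 3.4 to each coordinate of $f-\psi$ and sum. Jensen's inequality handles the internal randomness of $\mathsf A$.

(b) Since $\sum_\pi\hat f_\pi=\hat1=1$, Cauchy–Schwarz shows that the denominator in (4.1) is at least $1/|\Pi|$. As $0\le f_\pi\le1$,
$$\mathbb P(\hat\pi=\pi)\le|\Pi|\,\mathbb E\hat f_\pi^{\,2}\le|\Pi|\,\mathbb E_\tau f_\pi^2\le|\Pi|\,\mathbb P_\tau(\mathsf A=\pi).\tag{5.1}$$
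For the second claim, let $h=\sum_{\pi\notin\Gamma}f_\pi$. Then $\mathbb P(\hat h>1/2)\le4\mathbb E_\tau h$. When $\hat h\le1/2$, the denominator is at least $1/(4|\Gamma|)$. Therefore $\mathbb P(\hat\pi\notin\Gamma)\le(4+4|\Gamma|)\mathbb E_\tau h$.

(c) The first claim follows as in (5.1), with $K$ in place of $|\Pi|$. For the second, use the performance difference identity
$$J^{\rm opt}-J(\pi)=\int\sum_a\pi(a\mid s)\{V^*(s)-Q^*(s,a)\}\,d^\pi(ds),$$
where $V^*,Q^*$ are the optimal value functions. The term in braces is nonnegative, so we may bound $d^{\tilde\pi}$ above by $C\omega$ and $d^{\pi_{\mathsf A}}$ below by $\omega$. ∎

Summing (b) over the policies with $\mathrm{SubOpt}(\pi)>\epsilon$ transfers any high-probability guarantee. When the optimal policy is unique, the probability of missing it grows by a factor of at most $8$. For an infinite class, one can first round the output of $\mathsf A$ to a finite net, because $|J(\pi)-J(\pi')|\le\sup_s\|\pi(\cdot\mid s)-\pi'(\cdot\mid s)\|_1/(1-\gamma)$.

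For $\gamma=0$, part (c) holds with $C=1$. Thus every bound on expected regret against the optimal treatment rule transfers up to a factor $K$, with no dependence on a policy class. This includes fast rates under margin conditions.

### 5.2 Theoretical Results for Estimated Nuisance Functions

**Assumption 5.2.** The class $\mathcal F_1$ is finite, contains $\Theta$, and consists of conditional probability mass functions bounded below by $\theta>0$.

**Theorem 5.3.** Let Assumption 5.2 hold, and let $\mathsf A$ take values in a finite class $\Pi$.

(a) If $\Delta\ge\Delta_0>0$, then Method I satisfies
$$\mathbb P(\hat\pi=\pi)\le|\Pi||\mathcal F_1|\,\mathbb P_\tau(\mathsf A=\pi),\qquad\tau=\theta\Delta_0\Delta/2.$$

(b) If $\Delta$ belongs to a finite class $\mathcal F_0$ of $[-1,1]$-valued functions, then Method II satisfies
$$\mathbb P(\hat\pi=\pi)\le|\Pi||\mathcal F_1|\sum_{\Delta'\in\mathcal F_0}\mathbb P_{\tau_{\Delta'}}(\mathsf A=\pi),\qquad\tau_{\Delta'}=\theta(\Delta^2+\Delta'^2)/800.$$

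The proof is in §A.1. Nuisance estimation adds no error term of order $m^{-1/2}$, so fast rates are preserved. In part (b), a weak instrument at $(s,a)$ has the same effect as poor coverage of $(s,a)$.

### 5.3 Theoretical Results for Dependent Trajectories

Let $G$ be a law on transitions. Let $\varphi(\ell)$ be an upper bound, over all $k\ge\ell$ and $t\ge0$, on both
$$\|\mathrm{Law}(O_k)-G\|_{\rm TV}\quad\text{and}\quad\mathbb E\|\mathrm{Law}(O_{t+k}\mid O_0,\dots,O_t)-G\|_{\rm TV}.$$
Under the geometric ergodicity assumed by Fu et al. (2022), $\varphi$ can be taken to decay exponentially.

**Proposition 5.4.** Let $\ell\ge1$ be an integer and $m=\lfloor NT/(6\ell)\rfloor$. One can select $m$ of the logged transitions, without looking at them, so that every $[0,1]$-valued statistic $h$ of the selection has mean at most $2\mathbb E_{\mathsf{IV}(m)}h+2m\varphi(\ell)$.

The proof is in §A.2. So the high-probability guarantees extend to nonstationary trajectories, with $m$ of order $NT/\log(NT/\delta)$ at a fixed mixing rate.

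### 5.4 Consequences for General Function Approximation

We give two examples. As in the papers we quote, $\mathcal S$ is finite but arbitrarily large, and the reward is a function of $(s,a)$ with values in $[0,1]$. The class $\mathcal Q$ is a finite set of functions from $\mathcal S\times[K]$ to $[0,1/(1-\gamma)]$. The quoted results concern $n$ independent unconfounded transitions with state-action law $\mu$.

First, suppose that $\nu$ is a point mass and $\Pi$ is finite. Suppose also that, for each $\pi\in\Pi$, the class $\mathcal Q$ contains $Q^\pi$ and is closed under the Bellman operator of $\pi$. Xie et al. (2021, §3) give an algorithm with values in $\Pi$ that does not know $\mu$ and, with probability $1-\delta$, has
$$\mathrm{SubOpt}\le\frac{c}{1-\gamma}\sqrt{\frac{C_\mu\log(|\mathcal Q||\Pi|/\delta)}{n}},\qquad C_\mu=\max_{s,a}\frac{d^{\pi^*}(s)\pi^*(a\mid s)}{\mu(s,a)}.\tag{5.2}$$
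Here and in the next corollary, $c$ denotes an absolute constant.

**Corollary 5.5.** Under these conditions and those of Theorem 5.3(b), Method II gives, with probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat\pi)\le\frac{c}{1-\gamma}\sqrt{\frac{C_{\rm IV}\log(2|\mathcal Q||\Pi||\mathcal F_0||\mathcal F_1|/\delta)}{m}},\qquad C_{\rm IV}=\max_{s,a}\frac{d^{\pi^*}(s)\pi^*(a\mid s)}{\theta\,d^b(s)\Delta(s,a)^2}.$$

The instrument may be irrelevant everywhere off the path of $\pi^*$. Fu et al. (2022) require $|\Delta|\ge\Delta_0$ everywhere. With $C_*=\|d^{\pi^*}/d^b\|_\infty$, their bounds scale as $C_*/(\theta\Delta_0)^2$, while $\sqrt{C_{\rm IV}}\le\sqrt{C_*/\theta}/\Delta_0$. The modeling assumptions differ, since they use a density-ratio class in place of completeness.

Second, suppose only that $Q^*\in\mathcal Q$. Xie and Jiang (2021) assume $\mu>0$, $\mu(a\mid s)\ge1/C_A$, and $\max\{\nu(s'),P(s'\mid s,a)\}\le C_S\,\mu(s')$. They return a greedy policy of $\mathcal Q$ with value at least $J^{\rm opt}-\epsilon$, with probability $1-\delta$, from
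$$n=\tilde O\big((C_AC_S)^2\log(|\mathcal Q|/\delta)\,\epsilon^{-4}(1-\gamma)^{-8}\big)$$
transitions.

**Corollary 5.6.** Suppose $Q^*\in\mathcal Q$, $d^b>0$, and $\max\{\nu(s'),P(s'\mid s,a)\}\le C_0d^b(s')$ for all $s,a,s'$. Under the conditions of Theorem 5.3(a), Method I achieves $J(\hat\pi)\ge J^{\rm opt}-\epsilon$ with probability at least $1-\delta$ from
$$m=\tilde O\bigg(\frac{KC_0^2\log(|\mathcal Q||\mathcal F_1|/\delta)}{\theta\Delta_0^6\,\epsilon^4(1-\gamma)^8}\bigg)$$
transitions.

This needs no completeness, no density-ratio model, and no model of the compliance. Both corollaries are proved in §A.3.

## 6 Optimality

The first result shows that the design $\tau^*$ cannot be enlarged at all.

**Theorem 6.1 (Exact Exchange Rate).** Consider a single state and any $(\Theta,\Delta)$ for which $\mathcal B$ contains a matrix with positive entries. Let $\tau$ be a design with $\tau(a)>\tau^*(a)$ for some $a$. Then there are two models with this $(\Theta,\Delta)$, a class of two policies, and $c>0$ with the following property. For all large $m$, the minimax probability of selecting the suboptimal policy is at least $e^{cm}$ times larger in $\mathsf{IV}(m)$ than in $\mathsf{Rand}(m,\tau)$.

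The proof is in §B.1. The positivity condition holds for every constant $\Delta\in(0,1)$, so (3.2) is exact.

The next result shows that the cost $\Delta^{-2}$ is paid by every model class with suitably bounded likelihood ratios. Let $\Theta$ be uniform, $\Delta\in(0,1]$ constant, and $d^b$ known. Let $\mathcal M$ be any class of interventional kernels, and let $\psi$ be a bounded functional on $\mathcal M$ with values in a separable Hilbert space.

Write $\mathcal R_{\rm IV}(m)$ for the minimax mean squared error of estimating $\psi$ in $\mathsf{IV}(m)$, over all confounded models with interventional kernel in $\mathcal M$. Write $\mathcal R(m,\kappa)$ for the minimax error in $\mathsf{Rand}(m,\kappa/K)$, that is, with $\mathrm{Bin}(m,\kappa)$ uniformly randomized transitions.

**Theorem 6.2 (Reverse Reduction).** For every $\mathcal M$ and $\psi$, we have $\mathcal R(m,1)\le\mathcal R_{\rm IV}(m)\le\mathcal R(m,\Delta^2/2)$. Suppose further that $2K\Delta^2\le1$ and that some kernel $P_0$ satisfies $P_0/2\le P\le2P_0$ for all $P\in\mathcal M$. Then
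$$\mathcal R(m,2K\Delta^2)\le\mathcal R_{\rm IV}(m)\le\mathcal R(m,\Delta^2/2).$$
Moreover, each $P\in\mathcal M$ then has a confounded version such that, on this family, Theorem 5.1 holds in reverse: algorithms for $\mathsf{IV}(m)$ convert to algorithms for $\mathsf{Rand}(m,2\Delta^2)$.

The proof is in §B.2. Although the two experiments are comparable in this sense, randomized data cannot be simulated from IV data.

**Theorem 6.3 (Necessity of the Policy Class Factor).** For all integers $m\ge n\ge1$, there is a family of models with $K=2$, uniform $\Theta$, and $\Delta=1/2$, and a policy class with $4^n\le|\Pi|\le(600m^2/n^2)^n$, such that:

(a) From $8n$ uniformly randomized transitions, some algorithm returns an optimal policy in $\Pi$ with probability at least $1-3e^{-n/200}$.

(b) Every algorithm for $\mathsf{IV}(m)$ has expected suboptimality at least $1/10$ on some model in the family.

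The proof is in §B.3. Fixing a large $n$ and letting $m$ grow shows that no IV sample size can simulate $8n$ randomized transitions uniformly over all models.

Now fix any $\kappa\in(0,1]$ and take $n=\lfloor\kappa m/16\rfloor$. The experiment $\mathsf{Rand}(m,\kappa/2)$ has at least $8n$ records except with probability $e^{-2n}$. Any factor replacing $|\Pi|$ in Theorem 5.1(b) must therefore be at least $e^{n/200}/40\ge|\Pi|^{c(\kappa)}/40$, where $c(\kappa)>0$. So a power of $|\Pi|$ is needed at every constant exchange rate.

**Remark 6.4.** The reduction compares transitions at the logged states. It cannot supply whole randomized trajectories of length $H$ at a cost polynomial in $H$. To see this, let $U_t$ be a fair sign, and let the two actions move an observed counter by $U_t$ and $-U_t$. The behavior policy follows a uniform IV with probability $1/2$ and otherwise moves the counter up. A reward of unknown sign is paid at time $H$ if the counter is nonpositive. A randomized trajectory reveals the sign with probability at least $1/2$. By Hoeffding's inequality, an IV trajectory does so with probability at most $e^{-H/8}$.

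## 7 Conclusion

With memoryless confounders and independent compliance, IV transitions support the guarantees of randomized transitions sampled at the rate $\Delta^2/v$. Mean squared errors do not increase, and failure probabilities grow by at most the number of policies. This rate is optimal. The sum (3.4) has $2^m$ terms, so the reduction determines what is learnable without giving an efficient method. Finding efficient versions for structured algorithms remains open.

## References

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. *J. Econometrics* 113.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23.

Cui, Y. and Tchetgen Tchetgen, E. (2021). A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. *JASA* 116.

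Fu, Z., Qi, Z., Wang, Z., Yang, Z., Xu, Y. and Kosorok, M. R. (2022). Offline reinforcement learning with instrumental variables in confounded Markov decision processes. arXiv:2209.08666.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.

Körner, J. and Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*.

Lee, Y., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Distribution-free predictive inference with instrumental variables. arXiv:2610.35605.

Liao, J., Ren, H. and Yang, Z. (2026). Transportable offline reinforcement learning in presence of unmeasured confounding. arXiv:2610.38253.

Liao, L., Fu, Z., Yang, Z., Wang, Y., Kolar, M. and Wang, Z. (2021). Instrumental variable value iteration for causal offline reinforcement learning. arXiv:2102.09907.

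Lin, S. and Syrgkanis, V. (2026). Policy improvement with terrible but valid instruments. arXiv:2611.38506.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* 64.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *Amer. Econ. Rev.* 80.

Natarajan, N., Dhillon, I., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23.

Surgailis, D. (1984). On multiple Poisson stochastic integrals and associated Markov semigroups. *Probab. Math. Statist.* 3.

Uehara, M. and Sun, W. (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.

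Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *JRSS B* 80.

Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P. and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.

Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.

Xu, Y., Zhu, J., Shi, C., Luo, S. and Song, R. (2023). An instrumental variable approach to confounded off-policy evaluation. *ICML*.

Yu, M., Yang, Z. and Fan, J. (2022). Strategic decision-making in the presence of information asymmetry: Provably efficient RL with algorithmic instruments. arXiv:2208.11040.

Zadrozny, B., Langford, J. and Abe, N. (2003). Cost-sensitive learning by cost-proportionate example weighting. *ICDM*.

Zhan, W., Huang, B., Huang, A., Jiang, N. and Lee, J. D. (2022). Offline reinforcement learning with realizability and single-policy concentrability. *COLT*.

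## A Proofs of Results in §5

### A.1 Proof of Theorem 5.3

We first analyze both methods with $\hat\Theta$ replaced by the true $\Theta$, and prove the bounds without the factor $|\mathcal F_1|$.

For Method I, $\lambda\Delta=\tau\le\theta\Delta^2/2\le\tau^*$, so Theorem 5.1(b) applies.

For Method II, fix $\Delta'\in\mathcal F_0$. Put $D=\Delta'-\Delta$ and $\eta=\theta\,\mathbb E\sum_aD(S,a)^2$. We bound the probability of selecting $\Delta'$ and the cost of using it, and show that the two offset each other.

**Probability of Selecting $\Delta'$.** The excess loss of $\Delta'$ over $\Delta$ on one transition in (4.3), multiplied by $\theta$, is $\xi=\xi_1-\xi_2$, where
$$\xi_1=\theta\sum_aD(S,a)(\Delta'+\Delta)(S,a),\qquad\xi_2=2\theta D(S,A)Z^\top A/\Theta(S,Z).$$
Since $K\theta\le1$ and $|\Delta|,|\Delta'|\le1$, we have $|\xi|\le5$. Cauchy–Schwarz gives $\mathbb E\xi_1^2\le4\eta$. Lemma 3.2 and $v\le2/\theta$ give $\mathbb E\xi=\eta$ and $\mathbb E\xi_2^2\le8\eta$. Hence $\mathbb E\xi^2\le24\eta$.

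Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{-\xi/48}\le1-\eta/96$. Selecting $\Delta'$ requires the sum of $m$ independent copies of $\xi$ to be nonpositive. Therefore
$$\mathbb P(\hat\Delta=\Delta')\le e^{-m\eta/96}.\tag{A.1}$$

**Cost of Using $\Delta'$.** Put $\lambda=\theta\Delta'/400$ and $\tau=\tau_{\Delta'}$. Then $\tau$ is a design, and
$$|\tau|\le\tfrac12,\qquad\lambda^2v\le\tau/2,\qquad0\le\tau-\lambda\Delta=\theta D^2/800\le2\tau.$$
For one transition, (3.5) and completing the square in $g$ give
$$\mathbb E\hat f^{\,2}-\mathbb E_\tau f^2\le2f_0\langle\lambda\Delta-\tau,g\rangle-\tfrac12\langle\tau,g^2\rangle\le2f_0^2\Big\langle\frac{(\tau-\lambda\Delta)^2}{\tau},1\Big\rangle\le\frac{\eta f_0^2}{200}.$$
A blank has probability at least $1/2$, so $f_0^2\le2\mathbb E_\tau f^2$. Thus Lemma 3.3 applies with $\rho=1+\eta/100$.

The two halves of the sample are independent, so the argument of (5.1) gives
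$$\mathbb P(\hat\pi=\pi\mid\hat\Delta=\Delta')\le|\Pi|\,e^{m\eta/100}\,\mathbb P_{\tau_{\Delta'}}(\mathsf A=\pi).$$
Multiply by (A.1) and sum over $\Delta'$.

**Estimating $\Theta$.** For $\Theta'\in\mathcal F_1$, let $\phi_{\Theta'}$ be the probability, given the data, that the method returns $\pi$ when run with $\Theta'$. Let $\mathbb E'$ denote expectation over independent transitions with IV law $\Theta'$ and the same $d^b,q,b,P$. This law has density $\prod_i\Theta'(S_i,Z_i)/\Theta(S_i,Z_i)$ with respect to the true one. On the event $\{\hat\Theta=\Theta'\}$, the density is at least one. Hence
$$\mathbb P(\hat\pi=\pi,\ \hat\Theta=\Theta')=\mathbb E[\mathbb 1\{\hat\Theta=\Theta'\}\phi_{\Theta'}]\le\mathbb E'\phi_{\Theta'}.$$
Under $\mathbb E'$, the method uses the correct IV law, while $\Delta$ and the randomized experiments are unchanged. So the bounds already proved apply to $\mathbb E'\phi_{\Theta'}$. Summing over $\Theta'$ completes the proof. ∎

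### A.2 Proof of Proposition 5.4

If $T\le6\ell$, then $m\le N$. Take one transition, at an independent uniform time, from each of $m$ trajectories. This is exactly $\mathsf{IV}(m)$.

Otherwise, draw independent uniform times $t_1,\dots,t_m\in\{0,\dots,T-1\}$, and call $j$ early if $t_j<\ell$. Condition on the event $E$ that at most $N$ indices are early. The expected number of early indices is at most $N/6$, so $\mathbb P(E)\ge1/2$.

For each early $j$, select time $t_j$ from a different trajectory. For the other indices, select distinct transitions at times in $\{2\ell,3\ell,\dots\}$. At least $N(T/\ell-2)\ge m$ of these are available. Any two selected times in one trajectory differ by at least $\ell$.

Working backward in each trajectory, replace each non-early transition by an independent draw from $G$. Then replace that draw by an independent draw from the law of $O_{t_j}$. Each replacement costs at most $\varphi(\ell)$ in total variation. The final law is that of $\mathsf{IV}(m)$ conditioned on $E$, which is at most twice the unconditioned law. ∎

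### A.3 Proofs of Corollaries 5.5 and 5.6

The number $n$ of records satisfies $\mathbb P_\tau(n<m|\tau|/2)\le e^{-m|\tau|/8}$.

For Corollary 5.5, run the algorithm in (5.2) with confidence parameter $\delta'=\delta/(2|\Pi||\mathcal F_0||\mathcal F_1|)$. We may assume $m\ge6400\,C_{\rm IV}\log(1/\delta')$, since otherwise the claimed bound exceeds one for large $c$.

For each $\tau=\tau_{\Delta'}$, the law $\mu=d^b\tau/|\tau|$ satisfies $1\le C_\mu\le800|\tau|C_{\rm IV}$. Hence $m|\tau|\ge8\log(1/\delta')$, and $C_\mu/n\le1600\,C_{\rm IV}/m$ except with probability $\delta'$. By (5.2), the claimed bound fails with probability at most $2\delta'$ in each randomized experiment. Apply Theorem 5.3(b).

For Corollary 5.6, let $\Pi$ consist of the greedy policies, so $|\Pi|\le|\mathcal Q|$. The design in Theorem 5.3(a) has $\mu\propto d^b\Delta$ and $|\tau|\ge K\theta\Delta_0^2/2$. We may therefore take $C_A=K/\Delta_0$ and $C_S=C_0/\Delta_0$.

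Let $n_0$ be the sample size required by Xie and Jiang (2021) at confidence parameter $\delta'=\delta/(2|\mathcal Q||\mathcal F_1|)$. Then $m\ge\max\{2n_0,8\log(1/\delta')\}/|\tau|$ suffices, by Theorem 5.3(a). ∎

## B Proofs of Results in §6

### B.1 Proof of Theorem 6.1

Write $v_\beta$ for the sum in (3.1) at action $a$. Positive matrices are dense in the convex set $\mathcal B$, so some positive $\beta\in\mathcal B$ has $\Delta(a)^2/v_\beta<\tau(a)$. Define
$$y(z)=\frac{\Delta(a)\,z^\top a\;\beta(a\mid z)}{\Theta(z)v_\beta},\qquad x(a\mid z)=y(z)-\beta(a\mid z).$$
Then $\sum_zz^\top a\,x(a\mid z)=0$.

Extend $x$ to a matrix satisfying $\sum_{a'}x(a'\mid z)=0$ for all $z$ and $\sum_zz^\top a'\,x(a'\mid z)=0$ for all $a'$. For $K=2$, assign $-x(a\mid\cdot)$ to the other action. For $K\ge3$, the constraints of two other actions define distinct hyperplanes, which together span $\mathbb R^K$. Split $-x(a\mid\cdot)$ between those two actions and set the rest to zero. For small $\epsilon>0$, both $\beta\pm\epsilon x$ lie in $\mathcal B$.

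For $\sigma=\pm1$, define a model with $U\in\{\pm1\}$ by
$$q(u)=\frac{1+\sigma\epsilon u}{2},\qquad b(\cdot\mid u,\cdot)=\beta+\sigma\epsilon u\,x,\qquad R=U\,\mathbb 1\{A=a\}.$$
Action $a$ has value $\sigma\epsilon$, and every other action has value zero. Choosing between $a$ and one other action is therefore a test of $\sigma$.

In the IV data, observations with $A\ne a$ have the same probabilities in both models, and
$$\mathbb P(Z=z,A=a,R=u)=\tfrac12\Theta(z)\{\beta(a\mid z)+\sigma\epsilon u\,y(z)+\epsilon^2x(a\mid z)\}.$$
The affinity $\sum\sqrt{Q_+Q_-}$ between the two one-observation laws is thus
$$1-\frac{\epsilon^2}{2}\sum_z\frac{\Theta(z)y(z)^2}{\beta(a\mid z)}+O(\epsilon^4)=1-\frac{\epsilon^2\Delta(a)^2}{2v_\beta}+O(\epsilon^4).$$
In the randomized experiment, it is $1-\tau(a)(1-\sqrt{1-\epsilon^2})$. This is strictly smaller for small $\epsilon$.

By Chernoff (1952), the minimax error of testing two laws with the same finite support from $m$ samples is $e^{o(m)}(\min_{0\le t\le1}\sum Q_+^tQ_-^{1-t})^m$. In both experiments, changing the sign of $R$ swaps the two laws. By symmetry and convexity, the minimum is at $t=1/2$ and equals the affinity. The theorem follows. ∎

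### B.2 Proof of Theorem 6.2

Projection onto a ball containing the range of $\psi$ lets us restrict to bounded estimators. The upper bound follows from Theorem 5.1(a) and (3.2).

For the general lower bound, take a trivial confounder. Let $A=Z$ with probability $\Delta$, and let $A$ be uniform otherwise. Then $(S,A,Y)$ is a uniformly randomized transition, and $Z$ can be simulated from $A$.

Now assume $P_0/2\le P\le2P_0$ and put $\kappa=2K\Delta^2$. Given state $s$, let $U=(D,Y^1,\dots,Y^K)$, where $D$ is uniform on $[K]$. Given $D$, draw the $Y^a$ independently, with
$$Y^a\sim P_0(\cdot\mid s,a)\ \text{ if }a=D,\qquad Y^a\sim\frac{KP-P_0}{K-1}(\cdot\mid s,a)\ \text{ otherwise}.$$
Set $A=Z$ with probability $\Delta$ and $A=D$ otherwise, and let $Y=Y^A$. This model has compliance $\Delta$ and interventional kernel $P$.

Its observed law is $I_P=\Delta G_P+(1-\Delta)W$. Under $G_P$, $Z=A$ is uniform and $Y\sim P$. Under $W$, $Z$ and $A$ are independent and uniform, and $Y\sim P_0$. Write $G_0,I_0$ for the laws at $P_0$. Then $G_P\le2G_0$ and $I_P\ge G_0/K$.

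Define a signed kernel, which does not depend on $P$, by
$$Lf(\bot)=I_0f,\qquad Lf(s,a,y)=I_0f+\frac\Delta\kappa\{f(s,a,a,y)-G_0f\}.$$
It satisfies $L1=1$. In $\mathsf{Rand}(1,\kappa/K)$, the mean of $Lf$ is $I_0f+\Delta(G_P-G_0)f=I_Pf$. Its variance is at most
$$\frac{\Delta^2}{\kappa}G_P(f-G_0f)^2\le\frac{2\Delta^2}{\kappa}G_0(f-G_0f)^2\le\frac{2\Delta^2}{\kappa}G_0(f-I_Pf)^2\le I_P(f-I_Pf)^2.$$
So $L$ does not increase second moments, and by Lemma 3.3 neither does $L^{\otimes m}$.

The proof of Theorem 5.1 used only linearity, preservation of constants, and this inequality. It therefore applies with the two experiments exchanged. Its part (a) gives the remaining risk bound. ∎

### B.3 Proof of Theorem 6.3

**Construction.** Let $M=\lceil50m^2/n\rceil$. A model is specified by a pair of distinct labels $x_j^+,x_j^-\in[4]$ for each $j\in[M]$.

All data start at one state $s_0$, where $U=(j,e)$ is uniform on $[M]\times\{+,-\}$. Action 1 leads to the state $(j,x_j^e)$, and action 2 leads to a dummy state. These successor states are absorbing, and all these transitions have reward zero. The behavior policy follows $Z$ with probability $1/2$. Otherwise it plays 1 if $e=+$ and 2 if $e=-$. At other states it follows $Z$ with probability $1/2$ and otherwise plays 1. Thus $\Delta=1/2$.

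A *proposal* is a set of $n$ pairs $(j,x)\in[M]\times[4]$ with distinct indices $j$. It is *good* if at least $0.45n$ of its pairs satisfy $x=x_j^-$. The number of proposals is $\binom Mn4^n$, which lies between $4^n$ and $(600m^2/n^2)^n$.

The target distribution $\nu$ is concentrated at the root of a known binary tree, which the data do not visit. The tree has depth $H$ and one absorbing leaf for each proposal, plus dummy leaves if needed. Leaves of good proposals pay reward 1 per step, and all other rewards are zero. Let $\Pi$ contain one policy leading to each proposal, and take $\gamma=1-1/(2H)$. Good proposals have value $\gamma^H\ge1/2$, and the others have value zero.

**Proof of (a).** Except with probability $e^{-n}$, at least $2n$ transitions use action 1. If the first $2n$ of them show fewer than $n$ distinct indices, then at least $n$ draws repeat one of fewer than $n$ earlier indices. This has probability at most $\binom{2n}{n}(n/M)^n\le(4/50)^n$.

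Otherwise, propose the first observed pair for each of the first $n$ distinct indices. Their signs are independent and fair. By Hoeffding's inequality, the proposal is good except with probability $e^{-n/200}$. The three failure probabilities sum to at most $3e^{-n/200}$.

**Proof of (b).** Draw the label pairs independently and uniformly. Condition on all observed IVs, actions, and indices, which are independent of the labels. The signs of the transitions with $A=1$ are then independent. Each is negative with probability $1/3$ if $Z=1$, and with probability zero if $Z=2$.

Suppose index $j$ is observed once. Its observed label is uniform whatever the sign, so it equals $x_j^-$ with posterior probability at most $1/3$. By symmetry, each of the other three labels also has posterior probability at most $1/3$. If $j$ is not observed, each label has probability $1/4$. The expected number of indices observed more than once is at most $\binom m2/M\le n/100$.

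Hence any data-dependent proposal contains, in expectation, at most $n/3+n/100$ pairs of the form $(j,x_j^-)$. By Markov's inequality, it is good with probability less than $4/5$. An arbitrary output policy induces a randomized choice of leaf, so the same bound applies to it. Its expected suboptimality, averaged over the models, is at least $\gamma^H/5\ge1/10$. ∎
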